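\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Security Proof for the Wager Contract\\ for Decentralized Commerce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schwartzbach's escrow contract lets a buyer and a seller settle a dispute by wagering on an arbiter who errs with probability $\gamma$. Its main theorem says that, for risk-neutral parties who both gain from the trade and pay no fees, some wager gives strong game-theoretic security if and only if $\gamma<\frac12$. We give a shorter proof. When the wager equals the price $x$, every dishonest move after the shipping decision is no better than an even-money bet that the arbiter errs. This gives soundness, and completeness follows from soundness. We also show that the best security level for $\gamma<\frac12$ is $\min\{x(1-2\gamma),\,x-x'\}$, where $x'$ is the seller's value for the item. The level $x(1-2\gamma)$ stated in the arXiv version of the original paper therefore holds exactly when $x'\le 2\gamma x$.
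\end{abstract}

\section{Introduction}

When strangers trade a physical item online, one of them has to move first and can be cheated by the other. A smart contract can hold the payment, but it cannot see whether a parcel arrived. It needs an outside judgment, and that judgment will sometimes be wrong.

Schwartzbach \cite{Sch20} showed that an unreliable judgment is enough. In his contract, a party who wants to contest the payment must stake a wager on the verdict of an arbiter. A suitable wager makes honesty the only rational behavior precisely when the arbiter is right more often than wrong. The proof derives two systems of inequalities from the game tree and solves both for the wager. The answer is simple enough to prompt a question: \emph{can one see that the contract is secure without solving any inequalities?}

\subsection{Our results}

We work in the model of \cite{Sch20}: parties are risk-neutral, there are no fees, and the item is sold at a price $x>0$ strictly between the seller's value $x'$ and the buyer's value $y$. The arbiter errs with probability $\gamma$. Theorem~\ref{thm:main} shows that some wager $\lambda$ gives strong security if and only if $\gamma<\frac12$, and that $\lambda=x$ then gives security level $\min\{x(1-2\gamma),x-x'\}$.

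The original argument treats completeness and soundness in separate lemmas. Each lemma solves three inequalities and intersects the resulting ranges of $\lambda$. We replace this by two observations.
\begin{itemize}
\item \emph{There is only one bet.} We compare payoffs before averaging over the verdict. At $\lambda=x$, each dishonest move after the shipping decision loses at least $x$ if the arbiter is right, and gains at most $x$ if it is wrong. This is where $x(1-2\gamma)$ comes from.
\item \emph{Completeness needs no separate analysis.} A subgame perfect equilibrium exists, and soundness leaves only one candidate.
\end{itemize}

The term $x-x'$ is a necessary correction. Theorem~1 of \cite{Sch20} claims the level $x(1-2\gamma)$ with no condition on $x'$, and in that form it is false: a seller with a thin profit margin loses little by not shipping. We prove that level for both subgames after the shipping decision, and for the whole game when $x'\le2\gamma x$. Section~\ref{sec:tight}, which the main proof does not use, finds the exact level for every wager and shows that nothing stronger is true.

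\subsection{Related work}

The contract, the security definition, the choice $\lambda=x$ and the threshold $\frac12$ are due to Schwartzbach \cite{Sch20}. So are the plan of checking a payoff gap at each move (his Lemma~3) and the idea of comparing an honest and a dishonest seller who face the same dispute (his Lemma~4). A revised version \cite{Sch21} announces the same equivalence. We have not examined its proofs, so our comparison and our correction refer to the arXiv version.

Asgaonkar and Krishnamachari \cite{AK18} earlier used deposits to make honesty the unique subgame perfect equilibrium in the sale of digital goods. Schwartzbach \cite{Sch22} later studied payment schemes for general games, and quotes the level $x(1-2\gamma)$ there. Landis and Schwartzbach \cite{LS23} analyze both contracts when parties can commit to strategies through contracts of their own, which is outside the present model.

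Our game-theoretic tools are classical. Looking at a last deviation is the usual argument for the one-deviation property \cite[Lemma~98.2]{OR94}. In Section~\ref{sec:tight} we view an approximate equilibrium as an exact equilibrium of a perturbed game, following Mailath, Postlewaite and Samuelson \cite{MPS05}.

\section{The basic contract}

We recall the contract of \cite{Sch20}. Fix $y>x>x'$ with $x>0$, a wager $\lambda>0$, and an error rate $0\le\gamma<1$. The buyer $B$ has placed $x$ in escrow, and play continues as follows.
\begin{enumerate}
\item The seller $S$ decides whether to \emph{send} the item. We call this the shipping decision.
\item $B$ either \emph{accepts}, which releases $x$ to $S$, or \emph{disputes} by staking $\lambda$.
\item After a dispute, $S$ either \emph{forfeits}, which returns $x+\lambda$ to $B$, or \emph{counters} by also staking $\lambda$.
\item After a counter, the arbiter awards $x+\lambda$ to one party. The right verdict is for $S$ if the item was sent, and for $B$ otherwise. The verdict is wrong with probability $\gamma$.
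\end{enumerate}
The payoffs, written as (buyer, seller), are these.
\begin{center}
\begin{tabular}{l|cc}
play & arbiter right & arbiter wrong\\ \hline
send, accept & \multicolumn{2}{c}{$(y-x,\ x-x')$}\\
send, dispute, forfeit & \multicolumn{2}{c}{$(y,\ -x')$}\\
send, dispute, counter & $(-x-\lambda,\ x-x')$ & $(y,\ -\lambda-x')$\\
not send, accept & \multicolumn{2}{c}{$(-x,\ x)$}\\
not send, dispute, forfeit & \multicolumn{2}{c}{$(0,\ 0)$}\\
not send, dispute, counter & $(0,\ -\lambda)$ & $(-x-\lambda,\ x)$
\end{tabular}
\end{center}
Averaging over the verdict gives the game of perfect information in Figure~2 of \cite{Sch20}. It has five decision nodes, each with one honest and one dishonest move. In the \emph{honest profile} $s^*$, the seller sends, the buyer accepts exactly when the item was sent, and the seller counters exactly when the item was sent.

\section{Game-theoretic analysis}

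Strategy profiles are pure. For $c\ge0$, a profile is a \emph{subgame perfect $c$-equilibrium} if there is no subgame in which a party gains more than $c$ by changing their own strategy. The case $c=0$ is a subgame perfect equilibrium (SPE).

\begin{definition}[Strong security \cite{Sch20}]
For $\varepsilon>0$, the game has \emph{$\varepsilon$-strong security} if it is
\begin{itemize}
\item \emph{complete:} $s^*$ is its only SPE; and
\item \emph{$\varepsilon$-sound:} no $s\ne s^*$ is a subgame perfect $c$-equilibrium with $c<\varepsilon$.
\end{itemize}
\end{definition}

We use one outside fact, Kuhn's theorem \cite{Kuhn53} (see \cite[Proposition~99.2 and its proof]{OR94}): \emph{in a finite game of perfect information, backward induction with any choice of tie-breaking produces an SPE.}

The \emph{cost} of a dishonest move is the mover's expected loss from playing it in place of the honest move at the same node, when all later moves are honest. Put $\delta=x(1-2\gamma)$.

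\begin{lemma}\label{lem:bet}
Not sending costs $x-x'$. Furthermore:
\begin{enumerate}
\item[(a)] if $\lambda=x$, every other dishonest move costs at least $\delta$;
\item[(b)] for every $\lambda$, some dishonest reply to a dispute costs at most $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
With honest play afterwards, sending pays the seller $x-x'$ and not sending pays $0$. The other four dishonest moves change the mover's payoff as follows.
\begin{center}
\begin{tabular}{l|cc}
& arbiter right & arbiter wrong\\ \hline
$S$ forfeits after sending & $-x$ & $+\lambda$\\
$S$ counters after not sending & $-\lambda$ & $+x$\\
$B$ disputes a delivered item & $-\lambda-y$ & $+x$\\
$B$ accepts an undelivered item & $-x$ & $-x$
\end{tabular}
\end{center}
Compare each row with the bet $(-x,+x)$, which costs $(1-\gamma)x-\gamma x=\delta$. If $\lambda=x$, no row is better than this bet in either column, which gives (a). The first row is at least as good as the bet if $\lambda\ge x$, and the second is if $\lambda\le x$, which gives (b).
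\end{proof}

\begin{theorem}\label{thm:main}
Some wager makes the contract $\varepsilon$-strongly secure for some $\varepsilon>0$ if and only if $\gamma<\frac12$. More precisely:
\begin{enumerate}
\item[(i)] If $\gamma<\frac12$ and $\lambda=x$, the contract has $\min\{\delta,x-x'\}$-strong security, and both subgames after the shipping decision have $\delta$-strong security.
\item[(ii)] If $\gamma\ge\frac12$, the contract is not complete for any $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\varepsilon=\min\{\delta,x-x'\}>0$. By Lemma~\ref{lem:bet}, every dishonest move costs at least $\varepsilon$. Given $s\ne s^*$, take a deepest node at which $s$ is dishonest. All later moves are honest, so in the subgame at that node the mover gains at least $\varepsilon$ by switching to the honest move. This is $\varepsilon$-soundness. In particular, no $s\ne s^*$ is an SPE. An SPE exists, so it is $s^*$, and this is completeness. In the two subgames the move ``not send'' does not occur, so the same argument works with $\varepsilon=\delta$.

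(ii) By Lemma~\ref{lem:bet}(b), some dishonest reply to a dispute costs at most $\delta\le0$. No decision follows that reply, so backward induction may select it. The resulting SPE differs from $s^*$.
\end{proof}

\noindent\emph{A note on the model.} Part (i) survives three natural changes.
\begin{itemize}
\item The arbiter may err with any probability \emph{at most} $\gamma$, possibly different in the two branches. The bet $(-x,+x)$ then costs at least $\delta$.
\item A buyer who loses a false dispute may be credited with the value of the item, which \cite{Sch20} does not do. The entry $-\lambda-y$ then becomes $-\lambda$, and Lemma~\ref{lem:bet} still holds.
\item The SPE remains unique if parties may randomize at each node. At a deepest node where the dishonest move has probability $q>0$, the mover gains at least $q\varepsilon$ by switching. (Soundness is meaningful only for pure profiles, since $q$ can be arbitrarily small.)
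\end{itemize}

\section{Tightness}\label{sec:tight}

We now show that the level in Theorem~\ref{thm:main} cannot be raised by any choice of wager.

\begin{lemma}\label{lem:bonus}
Let $c\ge0$. If some dishonest move costs at most $c$, then some $s\ne s^*$ is a subgame perfect $c$-equilibrium.
\end{lemma}

\begin{proof}
Add $c$ to the mover's payoff at every leaf reached through that move. Let $s$ be the result of backward induction in the modified game, with ties broken in favor of dishonest moves. If $s$ is honest at all nodes below the node in question, then the bonus covers the cost and $s$ plays the dishonest move. Hence $s\ne s^*$. No deviation from $s$ is profitable in any subgame of the modified game. Each payoff was raised by $0$ or $c$, so no deviation gains more than $c$ in any subgame of the original game.
\end{proof}

\begin{theorem}\label{thm:exact}
For all $\lambda>0$ and $\varepsilon>0$, the contract has $\varepsilon$-strong security if and only if
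\[
\varepsilon\ \le\ m:=\min\bigl\{\,x-x',\ (1-\gamma)x-\gamma\lambda,\ (1-\gamma)\lambda-\gamma x\,\bigr\}.
\]
Moreover $m\le\min\{\delta,x-x'\}$, with equality at $\lambda=x$.
\end{theorem}

\begin{proof}
The three terms are the costs of not sending and of the first two rows in the proof of Lemma~\ref{lem:bet}. The third row costs at least as much as the second, and the fourth at least as much as the first. So $m$ is the least cost of a dishonest move. If $\varepsilon\le m$, the proof of Theorem~\ref{thm:main}(i) applies unchanged. If $\varepsilon>m$, then Lemma~\ref{lem:bonus} with $c=\max\{m,0\}<\varepsilon$ shows that soundness fails. The last claim is Lemma~\ref{lem:bet}.
\end{proof}

In particular, for $\gamma<\frac12$ and $\lambda=x$, the whole game has $\delta$-strong security if and only if $x-x'\ge\delta$, that is, $x'\le2\gamma x$. The soundness lemma of \cite{Sch20} (Lemma~3) assumes $y-\varepsilon\ge x\ge\varepsilon$, but omits the condition $x-x'\ge\varepsilon$ needed at the shipping decision.

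For a concrete counterexample, take $y=8$, $x=\lambda=4$, $x'=3$ and $\gamma=\frac14$. Then $\delta=2$ and $y-\delta\ge x\ge\delta$. Consider the profile in which the seller does not send and every other move is honest. It is an equilibrium in every proper subgame. In the whole game the buyer cannot gain by deviating, and the seller can gain only $x-x'=1$. It is thus a dishonest subgame perfect $1$-equilibrium, and the contract is not $2$-sound.

\section{Conclusion}

The security of the wager contract comes down to one even-money bet on the arbiter being wrong. For $\gamma<\frac12$, a wager equal to the price is optimal. The resulting security level is the smaller of the expected loss on that bet and the seller's profit from the trade.

\paragraph{Future work} Lemma~\ref{lem:bonus} and the deepest-node argument do not depend on the particular payoffs. Finding the exact security level of the variants in \cite{Sch20} with rebates or fees should therefore require only a new table of costs.

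\end{document}
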